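# Ratchet: Fair Adversarial Bandits with Logarithmically Many Missed Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A no-regret bandit policy may starve every arm but one. We ask how often a policy that promises each arm a minimum level of service must break that promise when rewards are adversarial. An arm may require a minimum reward in every pay period or, more generally, any condition that extra pulls cannot hurt. The requirements may change over time and need not be disclosed: the policy only hears a one-bit complaint after a miss. Suppose that some fixed sampling distribution meets all requirements with high probability. We give a policy, called Ratchet, whose regret against every such distribution is at most $2\sqrt{2NT}+4$ with $N$ arms and $T$ rounds. With high probability, **each arm is let down fewer than $7\log_2(NT)$ times**. No feasibility margin is needed, and neither bound depends on the length of the periods. The logarithm is unavoidable: every policy with regret $T^{1-\Omega(1)}$ can be forced to miss $\Omega(\log T)$ periods, even with two arms, a known target and full information. For guaranteed reward rates, Ratchet delivers nearly the target rate on every interval of at least polylogarithmic length, provided the benchmark's own shortfall is polylogarithmic.

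## 1 Introduction

A bandit policy that only maximizes its total reward eventually stops playing the weaker arms. When the arms are people, this is often unacceptable. Sinha [2024] proposed promising each arm a rate of *reward*, rather than a share of the pulls, and designed the BanditQ policy for this purpose. For i.i.d. rewards, its regret and rate violation bounds grow as $T^{3/4}$, and its rate guarantee applies to intervals much longer than $T^{3/4}$. That paper asks whether such guarantees survive adversarial rewards, and whether the bounds can be improved.

An arm experiences a promise one period at a time, and a shortfall of order $T^{3/4}$ or $\sqrt T$ is compatible with a great many bad periods. We therefore count how many times the promise is broken.

**Examples:** (1) A worker on a crowdsourcing platform needs a certain income each week and quits after too many bad weeks. The amount is private and varies from week to week. (2) A video call over an unknown wireless channel freezes whenever the gap between two successful transmissions is too long. This is not a linear constraint on the schedule. (3) Advertisers buy a guaranteed number of clicks per campaign, and the campaigns of different advertisers have unrelated lengths and starting dates.

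In each example, giving an arm more pulls cannot hurt it. We show that this property alone suffices for minimax regret with $O(\log(NT))$ broken promises per arm.

The difficulty is that a complaint arrives late and says neither when nor by how much the arm was underserved. Freezing the sampling distribution during a period would make complaints easier to interpret, but the regret would then grow with the length of the period. Raising an arm's share by $\epsilon$ after each complaint can cost $1/\epsilon$ complaints and $\epsilon T$ regret, and it can make the other requirements infeasible. Our policy doubles a *soft* safety margin after each complaint, in a way that leaves the potential function of the regret analysis exactly unchanged.

### 1.1 Related Works

Li et al. [2019] and Patil et al. [2021] guarantee known fractions of the pulls. Guaranteed rewards were studied by Sinha [2024] and by Baudry et al. [2024], who give problem-dependent and problem-independent bounds. Ben Yahmed et al. [2026] treat a contextual version. All of these works assume stochastic rewards and known targets. Ben-Porat and Torkan [2023] consider stochastic arms that depart after one underexposed period, and observe that private thresholds then force linear regret.

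For general adversarial constraints, Mannor et al. [2009] showed that one cannot compete with benchmarks that are feasible only on average over the whole horizon. Liakopoulos et al. [2019] require feasibility on windows of length $w$. They obtain regret $O(wT/V+\sqrt T)$ and violation $O(\sqrt{VT})$ for a parameter $V\in[w,T)$; see also Braverman et al. [2025]. Regret $O(\sqrt T)$ with violation $O(\sqrt T\log T)$ is known for benchmarks that are feasible on every round [Sinha and Vaze, 2024] and for i.i.d. constraints [Yu et al., 2026]. In the former case, the violation improves to $O(T^{1/3})$ in dimension two [Balasundaram et al., 2026]. These results allow constraints that couple several arms, which ours do not. However, they need convex constraints with numerical feedback, and they bound the total size of the violations rather than their number.

Learning an unknown fairness constraint from complaints appears in Gillen et al. [2018] and Bechavod et al. [2020], where an auditor flags violations on the round in which they occur. One-bit search for a hidden threshold appears in Karp et al. [2000] and Kleinberg and Leighton [2003].

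We borrow three tools. The regularizer in Section 4 is the Tsallis entropy [Audibert and Bubeck, 2009; Zimmert and Seldin, 2021], and the estimator is that of Kocák et al. [2014]. Reading both regret and violation from a single inequality follows Sinha [2024], and making the violation term exponential follows Sinha and Vaze [2024].

### 1.2 Our contributions

1. With bandit feedback, adversarial rewards and arbitrary undisclosed monotone requirements, Ratchet has $O(\sqrt{NT})$ regret and $O(\log(NT))$ misses per arm. If the benchmark may miss $b$ times, the policy misses $O((b+1)\log(NT))$ times (Theorem 2). To our knowledge, no logarithmic bound was known for adversarial rewards, even for known reward targets per period.
2. We prove a matching $\Omega((b+1)\log T)$ lower bound within the original model of known reward targets (Theorem 3).
3. With full information, the virtual queues of Sinha [2024] stay within a logarithmic factor of the benchmark's queue bound, while the regret exceeds the classical bound for Hedge by at most one (Theorem 1).
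4. For i.i.d. rewards with bandit feedback, the shortfall on every interval $\mathcal I$ is $O(\sqrt{\lambda_i|\mathcal I|}\log(NT))$, where $\lambda_i$ is the target rate (Corollary 1). The time scale of the rate guarantee thus drops from $T^{3/4}$ to $\log^2(NT)/\lambda_i$.

## 2 Problem formulation

There are $N\ge2$ arms and $T\ge2$ rounds. On round $t$, the policy chooses $x(t)$ in the probability simplex $\Delta_N$ and pulls $I_t\sim x(t)$. Write $X_i(t)=\mathbb 1(I_t=i)$. The reward vector is $r(t)\in[0,1]^N$. The policy then observes $r(t)$ under full information, and only $r_{I_t}(t)$ under bandit feedback.

**Fairness constraints:** For each arm $i$ and interval $J\subseteq[T]$, a *requirement* is a coordinatewise nondecreasing function $f_{i,J}:\{0,1\}^J\to\{0,1\}$. The interval $J$ is *missed* for arm $i$ if $f_{i,J}\big((X_i(t))_{t\in J}\big)=0$. Intervals on which nothing is required have $f_{i,J}\equiv1$. The basic example is a reward target on each pay period $J$:

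$$\sum_{t\in J}r_i(t)X_i(t)\ge\lambda_i|J|.\tag{1}$$

Let $F_i$ be the largest number of pairwise disjoint intervals missed for arm $i$. For disjoint pay periods, this is the number of periods in which the arm was underpaid.

The rewards and requirements together form the *environment*. It is drawn before the first round from an arbitrary distribution, independently of the policy's randomness. This covers both oblivious adversaries and i.i.d. rewards.

Arm $i$ *complains* at the end of round $t$ if some missed interval ends at $t$ and starts after the arm's previous complaint, if any. The intervals that trigger complaints are disjoint. Moreover, every missed interval $[s,t]$ contains a complaint, because if there is none in $[s,t-1]$, there is one at $t$. Hence arm $i$ complains exactly $F_i$ times.

The policy learns about the requirements only through complaints. For a known target such as (1), it can compute them from its own observations, so no extra feedback is involved.

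**Offline Benchmark and Performance Metric:** The policy is given integer allowances $b_i\ge0$, the main case being $b=0$. Let $\mathbb P_{x^*}$ refer to the policy that samples independently from a fixed distribution $x^*$ on every round. The benchmark class is

$$\Omega(b)=\Big\{x^*\in\Delta_N:\ \sum_i\mathbb P_{x^*}(F_i>b_i)\le 1/T\Big\}.$$

We assume that it is nonempty, though it may be a single point. Appendix A discusses this assumption. The regret is

$$\mathrm{Regret}_T(x^*)=\mathbb E\sum_{t=1}^T\big(\langle r(t),x^*\rangle-r_{I_t}(t)\big).$$

We want small regret against every $x^*\in\Omega(b)$, together with a small $F_i$ for every arm.

## 3 Ratchet policy with full information feedback

We describe the policy in terms of abstract *alarms*, so that one analysis serves both feedback models. Any arm may raise an alarm at the end of any round. The alarms of an arm cut time into that arm's *epochs*, each alarm occurring on the last round of an epoch. An alarm of arm $i$ is **$\epsilon$-justified by $x^*$** if

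$$x_i(s)\le x_i^*-\epsilon\quad\text{for some round } s \text{ of the epoch that it closes.}$$

The policy knows none of $x^*$, $\epsilon$ and $s$.

For each arm we keep a *floor* $\ell_i\ge0$, a *margin* $d_i>0$ and a *weight* $a_i>0$. These define a concave curve and its tangent line at $\ell_i+d_i$:

$$\phi_i(z)=a_i\sqrt{z-\ell_i}\quad(z\ge\ell_i),\qquad U_i(z)=\frac{a_i}{2}\Big(\sqrt{d_i}+\frac{z-\ell_i}{\sqrt{d_i}}\Big)\quad(z\in\mathbb R).$$

The *bonus* $H_i$ equals $\phi_i$ on $[\ell_i,\ell_i+d_i]$ and $U_i$ on $[\ell_i+d_i,\infty)$. It is concave, it is differentiable on $(\ell_i,\infty)$, and

$$0\le\phi_i\le H_i\le U_i\quad\text{on }[\ell_i,\infty).\tag{2}$$

**The Ratchet policy:** We add these bonuses to follow-the-regularized-leader. The regularizer $\psi$ is continuous and convex on $[0,\infty)^N$, and differentiable on $(0,\infty)^N$. The vector $g(t)$ is the reward vector or a surrogate for it.

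> **Algorithm 1: Ratchet**
>
> Initialize $G\gets0$ and $(\ell_i,d_i,a_i)\gets(0,1,1/N)$ for all $i$. On each round $t$:
>
> 1. Choose $x(t)$ to maximize $\langle G,x\rangle-\psi(x)+\sum_iH_i(x_i)$ over $\{x\in\Delta_N:x\ge\ell\}$.
> 2. Set $d_i\gets\min\{d_i,\ x_i(t)-\ell_i\}$ for all $i$.
> 3. Pull $I_t\sim x(t)$, form $g(t)$, and set $G\gets G+g(t)$.
> 4. For each arm $i$ that raises an alarm, set $(\ell_i,d_i,a_i)\gets(\ell_i+d_i,\ 2d_i,\ \sqrt2\,a_i)$.
>
> If ever $\sum_i\ell_i\ge1$, play uniformly from then on.

Step 1 is a concave maximization, and it is separable for both regularizers used below. Floors only move up. Margins are soft: the policy may go below $\ell_i+d_i$ when the rewards or the other arms press hard enough, and the margin then shrinks.

### 3.1 Analysis

Fix $x^*\in\Delta_N$ and $\epsilon>0$. In this subsection, "justified" means $\epsilon$-justified by $x^*$. Let $k_i(t)$ be the number of alarms raised by arm $i$ in rounds $1,\dots,t$.

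**Lemma 1.** *(a) If $\sum_i\ell_i<1$, then Step 1 gives $x_i(t)>\ell_i$ for all $i$, so the margins stay positive.*

*(b) As long as all alarms are justified, every arm that has raised an alarm has $\ell_i\le x_i^*-\epsilon$, and every other arm has $\ell_i=0$. In particular, $\ell\le x^*$ and $\sum_i\ell_i<1$.*

*Proof.* (a) Choose $\bar x\in\Delta_N$ strictly above $\ell$ in every coordinate. Suppose that $x_i(t)=\ell_i$, and move to $(1-u)x(t)+u\bar x$ for small $u>0$. The term $H_i$ gains $a_i\sqrt{u(\bar x_i-\ell_i)}$. By concavity, the rest of the objective loses at most $O(u)$. This contradicts optimality.

(b) We use induction on the rounds. Within an epoch, $\ell_i$ is constant and $d_i$ does not increase. By Step 2, just before an alarm, $\ell_i+d_i\le x_i(s)$ for every round $s$ of the epoch. If the alarm is justified, the new floor is therefore at most $x_i^*-\epsilon$. ∎

Let $D_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$, and define

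$$\Psi=\max_{\Delta_N}\psi-\min_{\Delta_N}\psi,\qquad \sigma_t=\max_{x\in\Delta_N}\big\{\langle g(t),x-x(t)\rangle-D_\psi(x,x(t))\big\}.$$

The usual regret bound without constraints is $\Psi+\sum_t\sigma_t$. The next inequality is the key step of the paper.

**Proposition 1.** *If all alarms in rounds $1,\dots,t$ are justified, then*

$$\frac{\sqrt\epsilon}{N}\sum_{i:\,k_i(t)\ge1}2^{k_i(t)/2}+\sum_{s=1}^t\langle g(s),x^*-x(s)\rangle\ \le\ 1+\Psi+\sum_{s=1}^t\sigma_s.\tag{3}$$

*If only the alarms before round $t$ are assumed justified, then (3) holds without its first term.*

*Proof.* For the current state of the algorithm, define

$$L(x)=\langle G,x\rangle-\psi(x)+\sum_iU_i(x_i),\qquad\Phi=\max_{x\in\Delta_N}L(x).$$

Initially $U_i(z)=(1+z)/(2N)$, so $\Phi\le1-\min_{\Delta_N}\psi$. We follow $\Phi$ through round $s$.

**Steps 1 and 2.** Let $L$ and $\Phi$ refer to the start of the round, and let $L^+$ be the function after Step 2. Let $v$ be the gradient at $x(s)$ of the objective in Step 1. By Lemma 1, the constraints $x\ge\ell$ are inactive. Hence $\langle v,x-x(s)\rangle\le0$ for every $x\in\Delta_N$.

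After Step 2, the line $U_i$ is the tangent to the old $H_i$ at $x_i(s)$, whether or not $d_i$ has changed. Thus $L^+$ has the same value and gradient at $x(s)$ as the objective in Step 1. By (2), this value is at most $L(x(s))\le\Phi$. Since $L^++\psi$ is affine, every $x\in\Delta_N$ satisfies

$$L^+(x)=L^+(x(s))+\langle v,x-x(s)\rangle-D_\psi(x,x(s))\le\Phi-D_\psi(x,x(s)).$$

**Step 3.** This step adds $\langle g(s),x\rangle$ to $L^+(x)$. By the last display, the new potential is at most $\Phi+\langle g(s),x(s)\rangle+\sigma_s$.

**Step 4.** An alarm does not change the line $U_i$, because

$$\frac{\sqrt2\,a_i}{2}\Big(\sqrt{2d_i}+\frac{z-\ell_i-d_i}{\sqrt{2d_i}}\Big)=\frac{a_i}{2}\Big(\sqrt{d_i}+\frac{z-\ell_i}{\sqrt{d_i}}\Big).$$

It therefore does not change the potential.

Summing over the rounds and using $L(x^*)\le\Phi$ at the end of round $t$, we obtain

$$\sum_iU_i(x_i^*)+\sum_{s=1}^t\langle g(s),x^*-x(s)\rangle\le1+\Psi+\sum_{s=1}^t\sigma_s.$$

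By Lemma 1(b) and (2), $U_i(x_i^*)\ge\phi_i(x_i^*)\ge0$ for every $i$. If $k_i(t)\ge1$, then $\phi_i(x_i^*)\ge a_i\sqrt\epsilon=2^{k_i(t)/2}\sqrt\epsilon/N$. This proves (3). For the last assertion, stop the argument before Step 4 of round $t$. ∎

We first apply (3) to the virtual queues of Sinha [2024]. For targets $\lambda_i\in[0,1]$, these are

$$Q_i(t)=\big(Q_i(t-1)+\lambda_i-r_i(t)x_i(t)\big)^+,\qquad Q_i(0)=0.$$

Equivalently, $Q_i(t)$ is the largest deficit $\sum_{s\in J}(\lambda_i-r_i(s)x_i(s))$ over possibly empty intervals $J$ ending at $t$. Given $B_i\ge0$, a fixed distribution $x^*$ keeps each of its own queues at most $B_i$ exactly when

$$\sum_{t\in J}\big(\lambda_i-r_i(t)x_i^*\big)\le B_i\quad\text{for all arms } i \text{ and intervals } J.\tag{4}$$

This is a burstiness condition in the sense of Cruz [1991]. Meeting the target on every window of length $w$ implies (4) with $B_i=\lambda_iw$.

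Run Algorithm 1 with $g(t)=r(t)$, $\psi(x)=\eta^{-1}\sum_ix_i\ln x_i$ and $\eta=\sqrt{8\ln N/T}$. Arm $i$ raises an alarm as soon as the deficit on some interval within its current epoch exceeds $B_i+1$.

**Theorem 1.** *For every reward sequence, even an adaptively chosen one, and every $x^*\in\Delta_N$ satisfying (4),*

$$\sum_{t=1}^T\langle r(t),x^*-x(t)\rangle\le\sqrt{\tfrac12T\ln N}+1,\qquad \max_tQ_i(t)\le4(B_i+2)\log_2(NT)\quad\text{for all } i.$$

*Proof.* **1. The alarms are justified.** If the interval $J$ triggers an alarm, then (4) gives $\sum_{t\in J}r_i(t)(x_i^*-x_i(t))>1$. Some $t\in J$ therefore has $x_i^*-x_i(t)>1/T$. Hence (3) applies with $\epsilon=1/T$.

**2. Bounding the regret.** We have $\Psi=\eta^{-1}\ln N$. For $u=\|x-x(t)\|_1$, we have $\langle r(t),x-x(t)\rangle\le u/2$, and Pinsker's inequality gives $D_\psi(x,x(t))\ge u^2/(2\eta)$. Thus $\sigma_t\le\eta/8$, and the right side of (3) is at most $1+\sqrt{\frac12T\ln N}$.

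**3. Bounding the queues.** The second sum in (3) is at least $-T$. If $k_i=k_i(T)\ge1$, then

$$2^{k_i/2}\le N\sqrt T\Big(1+\sqrt{\tfrac12T\ln N}+T\Big)\le N^2T^{3/2}.$$

In all cases, $k_i+1\le4\log_2(NT)$. Any interval meets at most $k_i+1$ epochs. Its deficit within one epoch is at most $B_i+2$, since an alarm round adds at most one. ∎

**Remarks:** The queue bound has no $\sqrt T$ term, and the regret bound does not depend on $B$. For the window benchmark, we obtain $O(\sqrt{T\log N})$ regret and $O(w\log(NT))$ violation for every $w$.

## 4 Ratchet policy with bandit feedback

We return to the general requirements of Section 2. Let $c_i(t)=1-r_i(t)$, and run Algorithm 1 with

$$\psi(x)=-\frac2\eta\sum_i\sqrt{x_i},\qquad g_i(t)=-\frac{c_i(t)X_i(t)}{x_i(t)+\gamma},\qquad\eta=\sqrt{\frac2T},\qquad\gamma=\frac1{NT}.$$

Arm $i$ raises an alarm at every $(b_i+1)$-th complaint. The inputs of the policy are only $N$, $T$ and $b$.

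### 4.1 Analysis

The following is our main result.

**Theorem 2.** *Consider any environment with $\Omega(b)\ne\emptyset$. With bandit feedback, Ratchet satisfies*

$$\mathrm{Regret}_T(x^*)\le2\sqrt{2NT}+4\qquad\text{for every }x^*\in\Omega(b).$$

*Moreover, with probability at least $1-2/T$,*

$$F_i<7(b_i+1)\log_2(NT)\qquad\text{for every arm } i.$$

Fix $x^*\in\Omega(b)$ and set $\epsilon=1/(NT^2)$. Let $\mathcal E$ be the event that every alarm is $\epsilon$-justified by $x^*$. We prove the theorem through three propositions. The first is the only place where monotonicity is used.

**Proposition 2.** $\mathbb P(\mathcal E)\ge1-2/T$.

*Proof.* Fix an arm $i$. Without changing the law of the run, we may sample as follows. Draw a fresh uniform variable $\xi_t\in[0,1]$ on round $t$, and pull arm $i$ if $\xi_t\le x_i(t)$. Otherwise, use independent randomness to pick another arm with the appropriate conditional probabilities.

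Let $Y_t=\mathbb 1(\xi_t\le x_i^*)$. These variables are i.i.d. and independent of the environment. Jointly with the environment, they have the law of the benchmark's pulls of arm $i$. Hence, except with probability $\mathbb P_{x^*}(F_i>b_i)+\epsilon T$, both of the following hold:

* the pattern $Y$ misses at most $b_i$ disjoint intervals for arm $i$;
* no $\xi_t$ lies in $(x_i^*-\epsilon,\,x_i^*]$.

Suppose that both hold and that an alarm of arm $i$ is unjustified. Then $x_i(s)>x_i^*-\epsilon$ throughout the epoch that it closes. On those rounds, $Y_s=1$ implies $\xi_s\le x_i^*-\epsilon<x_i(s)$, so $Y_s\le X_i(s)$. The epoch contains $b_i+1$ disjoint intervals missed by $X_i$, one for each complaint. By monotonicity, $Y$ misses all of them, which is a contradiction.

Thus arm $i$ raises an unjustified alarm with probability at most $\mathbb P_{x^*}(F_i>b_i)+\epsilon T$. This probability depends only on the law of the run, so we may use a different coupling for each arm. A union bound over the arms finishes the proof. ∎

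**Proposition 3.** *On $\mathcal E$, every arm satisfies $F_i<7(b_i+1)\log_2(NT)$.*

*Proof.* Since $g(t)\le0$,

$$\langle g(t),x(t)\rangle+\sigma_t=\max_{x\in\Delta_N}\big\{\langle g(t),x\rangle-D_\psi(x,x(t))\big\}\le0.$$

Also $-\langle g(t),x^*\rangle\le1/\gamma=NT$ and $\Psi\le2\sqrt N/\eta=\sqrt{2NT}$. If $k_i=k_i(T)\ge1$, then (3) gives

$$\frac{\sqrt\epsilon}{N}\,2^{k_i/2}\le1+\sqrt{2NT}+NT^2\le2NT^2.$$

Hence $2^{k_i+1}\le8N^5T^6\le(NT)^7$, which also holds when $k_i=0$. Finally, $F_i<(b_i+1)(k_i+1)$. ∎

**Proposition 4.** $\mathrm{Regret}_T(x^*)\le2\sqrt{2NT}+4$.

*Proof.* Let $\mathcal F_t$ be generated by the environment and $I_1,\dots,I_t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. Let $\tau$ be the first round with an unjustified alarm, or $T$ if there is none. Then $\{t\le\tau\}\in\mathcal F_{t-1}$.

Consider a round $t\le\tau$, and abbreviate $p=x(t)$, $g=g(t)$ and $c=c(t)$. For $x\in\Delta_N$, put $u_i=\sqrt{p_i}-\sqrt{x_i}$. Then

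$$D_\psi(x,p)=\sum_i\frac{u_i^2}{\eta\sqrt{p_i}},\qquad p_i-x_i\le2\sqrt{p_i}\,u_i.$$

Since $g\le0$, it follows that

$$\sigma_t\le\sum_i\max_{u\in\mathbb R}\Big\{2|g_i|\sqrt{p_i}\,u-\frac{u^2}{\eta\sqrt{p_i}}\Big\}=\eta\sum_ig_i^2p_i^{3/2}.$$

As $\mathbb E_tg_i^2\le1/p_i$, we get $\mathbb E_t\sigma_t\le\eta\sum_i\sqrt{p_i}\le\eta\sqrt N$.

Next, $\mathbb E_tg_i=-c_ip_i/(p_i+\gamma)\ge-c_i$ and $p_i^2/(p_i+\gamma)\ge p_i-\gamma$. Therefore

$$\langle r(t),x^*-p\rangle=\langle c,p-x^*\rangle\le\mathbb E_t\langle g,x^*-p\rangle+\gamma N.$$

Sum over $t\le\tau$, take expectations, and apply the last assertion of Proposition 1 at round $\tau$:

$$\mathbb E\sum_{t\le\tau}\langle r(t),x^*-x(t)\rangle\le1+\sqrt{2NT}+\eta\sqrt N\,T+\gamma NT=2\sqrt{2NT}+2.$$

The remaining rounds contribute at most $T\,\mathbb P(\tau<T)\le2$, by Proposition 2. ∎

Propositions 2–4 prove Theorem 2. Imposing a requirement on *every* interval now gives a uniform rate guarantee.

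**Corollary 1.** *Let the reward vectors be independent across rounds, with arbitrary unknown means $\mu(t)$; this includes every deterministic sequence. Given $\lambda$ and $B$, suppose that some $x^*\in\Delta_N$ satisfies (4) with $\mu$ in place of $r$. Using only bandit feedback, Ratchet attains regret at most $2\sqrt{2NT}+4$ against every such $x^*$. With probability at least $1-2/T$, for all arms $i$ and all intervals $\mathcal I$ simultaneously,*

$$\sum_{t\in\mathcal I}r_i(t)X_i(t)\ \ge\ \lambda_i|\mathcal I|-O\Big(\big(B_i+\sqrt{\lambda_i|\mathcal I|}\big)\log(NT)\Big),$$

*with an absolute implied constant.*

The requirements used and the proof are in Appendix B. The model of Sinha [2024] is the case of i.i.d. rewards with $B=0$.

**Remarks:** For $T\ge N$, regret $\Omega(\sqrt{NT})$ is unavoidable even without requirements [Auer et al., 2002]. The bound on $F_i$ involves only that arm's own allowance, and it depends on the number of competing arms only through $\log N$. In Example (1) with $b=0$, workers who tolerate $7\log_2(NT)$ bad weeks are all retained with high probability, without ever revealing their needs. Appendix E extends the theorem to pulling several arms per round.

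## 5 Lower bounds

The logarithm in Theorem 2 is needed even with full information, a known linear target and a far weaker regret guarantee.

**Theorem 3.** *Fix $\alpha\in(0,1)$ and let $T$ be sufficiently large. Let $w$ be an even divisor of $T$ and $b\ge0$ an integer, with $w\ge\ln^4T$ and $(b+1)w\le T/\ln^4T$. There are two arms. Arm 1 has allowance $b$ and requires (1) with $\lambda_1=1/8$ on each of the $T/w$ consecutive periods of length $w$. Arm 2 requires nothing.*

*Suppose that a full-information policy satisfies $\mathrm{Regret}_T(x^*)\le T^\alpha$ for every deterministic reward sequence and every $x^*\in\Omega(b)$. Then there is a deterministic sequence with $\Omega(b)\neq\emptyset$ on which*

$$\mathbb EF_1\ge\frac{1-\alpha}{40}\,(b+1)\ln T.$$

The adversary raises the share that arm 1 needs at random times. It also raises the cost of serving that arm geometrically, so that earlier savings cannot pay for a safety margin. The proof is in Appendix C. Together, Theorems 2 and 3 show that in this range the optimal number of misses is $\Theta((b+1)\log T)$, for every regret level from $4\sqrt T+4$ to $T^\alpha$ with fixed $\alpha\in(1/2,1)$.

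The queue bound in Theorem 1 is also tight when the benchmark is sufficiently bursty.

**Proposition 5.** *Fix $0<\alpha<\beta<1$. Let $N=2$, $\lambda=(1/8,0)$ and $B_1=\lceil T^\beta\rceil$, with $T$ sufficiently large. Suppose that a full-information policy has expected regret at most $T^\alpha$ on every reward sequence against every $x^*$ satisfying (4). Then, on some sequence for which (4) is satisfiable,*

$$\max_t\mathbb EQ_1(t)=\Omega\big((\beta-\alpha)B_1\log T\big).$$

The proof is in Appendix D.

## 6 Conclusion and open problems

Service guarantees for individual arms are compatible with minimax regret under adversarial rewards, even when the requirements are hidden and nonlinear. Their price is a logarithmic number of misses per arm, and this price cannot be reduced in general.

Several questions remain. Our argument uses the fact that an arm's allocation on a round is a single number, so it does not cover guarantees for the total reward of a group, or contextual benchmarks. We have assumed that complaints are truthful. Finally, we do not know whether the logarithm in the queue bound of Theorem 1 is needed when $B_i\le\sqrt T$.

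# Appendix

## A On the feasibility assumption

One might hope to meet adversarial rate targets whenever some fixed distribution meets them on average over the whole horizon. No policy can, as the following example in the spirit of Mannor et al. [2009] shows.

Let $\lambda_1=\lambda_2=1/3$, and let both arms pay 1 during the first $T/2$ rounds. One arm receives at most $T/4$ pulls in expectation during that time. Let it pay 0 afterwards, while the other arm keeps paying 1. The fixed distribution that gives the unlucky arm probability $2/3$ earns $T/3$ for each arm in expectation. The policy falls short by at least $T/12$.

Thus the benchmark must provide service on a time scale shorter than the horizon. Theorem 2 is nontrivial for periods of any length $o(T/\log(NT))$ when $b=0$.

## B Proof of Corollary 1

Let $\Lambda=\ln(NT^3)$ and $b=0$. On every interval $J$, impose the monotone requirement

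$$\sum_{t\in J}r_i(t)X_i(t)\ge\lambda_i|J|-B_i-\sqrt{2\lambda_i|J|\Lambda}.\tag{5}$$

The policy can check (5) from bandit feedback.

Put $m=\lambda_i|J|-B_i$. If $m\le0$, then (5) always holds. Otherwise, under $x^*$, the left side of (5) is a sum $S$ of independent $[0,1]$ variables with $\mathbb ES\ge m$. For $u>0$,

$$\mathbb Ee^{-uS}\le e^{-m(1-e^{-u})}\le e^{-mu+mu^2/2}.$$

Markov's inequality with $u=\sqrt{2\Lambda/m}$ gives $\mathbb P(S<m-\sqrt{2m\Lambda})\le e^{-\Lambda}$. Since $m\le\lambda_i|J|$, the requirement fails with probability at most $e^{-\Lambda}$. A union bound over at most $NT^2$ pairs $(i,J)$ shows that $x^*\in\Omega(0)$, so Theorem 2 applies.

Delete from $\mathcal I$ the rounds on which arm $i$ complains. At most $F_i+1$ intervals remain. None contains a complaint, so each satisfies (5). By the Cauchy–Schwarz inequality, the shortfall on $\mathcal I$ is at most

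$$F_i\lambda_i+(F_i+1)B_i+\sqrt{2(F_i+1)\lambda_i|\mathcal I|\Lambda}.$$

The claim follows from $F_i<7\log_2(NT)$ and $\lambda_i\le\sqrt{\lambda_i|\mathcal I|}$. ∎

## C Proof of Theorem 3

**1. The reward sequence.** Let $n=T/w$, $h=w/2$, $K=\lfloor\frac{1-\alpha}{2}\log_{100}T\rfloor$ and $\delta=1/(8K)$. Arm 1 needs reward $h/4$ per period. Put $\theta_j=3/4+j\delta$ for $0\le j\le K$. For $0\le j<K$, put

$$\rho_j=\frac1{4\theta_{j+1}},\qquad\kappa_j=100^{\,j-K}\ge T^{-(1-\alpha)/2}.$$

We use three kinds of periods, with the following rewards $(r_1,r_2)$.

| Period | First $h$ rounds | Last $h$ rounds |
|---|---|---|
| regular, level $j$ | $(\rho_j,\ \rho_j+\kappa_j)$ | $(\rho_j\delta/\theta_j,\ \rho_j\delta/\theta_j)$ |
| lean, level $j$ | $(\rho_j,\ \rho_j+\kappa_j)$ | $(0,0)$ |
| neutral | $(1,1)$ | $(1,1)$ |

Give each period an independent coin with heads probability $q=2K(b+1)/n$, which is at most one for large $T$. Start at level 0. A period is lean if its coin shows heads, and regular otherwise. After $b+1$ lean periods at a level, move up one level. Once level $K$ is reached, all remaining periods are neutral.

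Let $\mathcal W_j$ be the set of periods of level $j<K$, and let $n_j=\mathbb E|\mathcal W_j|$. A period's level is independent of its own coin, so $qn_j$ is the expected number of lean periods of level $j$. By Chebyshev's inequality, at least $K(b+1)=qn/2$ coins show heads with probability at least $1-4/(qn)\ge1/2$. Consequently,

$$\frac{b+1}{2}\le qn_j\le b+1,\qquad\text{that is,}\qquad\frac n{4K}\le n_j\le\frac n{2K}.\tag{6}$$

**2. The benchmarks.** For $0\le j\le K$, let $x^{(j)}$ give arm 1 probability $\theta_j+\delta/12$. A share $z$ earns expected reward $zh/(4\theta_i)$ in a regular period of level $i$, and $zh/(4\theta_{i+1})$ in a lean one. Hence $x^{(j)}$ earns arm 1 at least $h/4+h\delta/48$ in expectation in neutral periods, in regular periods of level at most $j$, and in lean periods of level below $j$.

By Hoeffding's inequality, it misses any such period with probability at most $\exp(-h\delta^2/48^2)$. This is at most $T^{-2}$ for large $T$, because $h\delta^2=\Omega(\ln^2T)$. Thus $x^{(j)}\in\Omega(b)$ for any sequence made of such periods and at most $b$ others. In particular, $x^{(K)}\in\Omega(b)$ for every realization of the coins.

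It suffices to prove $\mathbb EF_1\ge K(b+1)/4$, where the expectation includes the coins. We may assume that $\mathbb EF_1\le K(b+1)$.

**3. A lower bound on the pulls.** Let $s_W$ be the fraction of the first half of period $W$ spent on arm 1. Call $W\in\mathcal W_i$ *insured* if $s_W\ge\theta_{i+1}$. A lean period is missed exactly when it is uninsured.

If $W\in\mathcal W_i$ is not missed, then $\rho_i(s_W+\delta/\theta_i)\ge1/4$. This gives $s_W\ge\theta_{i+1}-\delta/\theta_i\ge\theta_i-\delta/3$. In all cases, therefore,

$$s_W\ge\theta_i-\frac\delta3+\frac{4\delta}3\,\mathbb 1(W\text{ insured})-\mathbb 1(W\text{ missed}).\tag{7}$$

**4. Low regret limits insurance.** Fix $j<K$, and let $m_j$ be the expected number of insured periods of level $j$. If there is a $(b+1)$-th lean period of level $j$, modify the sequence by making that period regular and all later periods neutral. By part 2, $x^{(j)}\in\Omega(b)$ for the resulting sequence.

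The two sequences agree until the middle of the modified period. With the same internal randomness, the policy thus has the same values $s_W$ on $\mathcal W_0\cup\dots\cup\mathcal W_j$ in both runs. The rewards of the two arms differ only in first halves. Averaging the regret guarantee for the modified sequence over the coins gives

$$h\,\mathbb E\sum_{i\le j}\kappa_i\sum_{W\in\mathcal W_i}\Big(s_W-\theta_j-\frac\delta{12}\Big)\le T^\alpha.$$

Insert (7), applied to the original run, and divide by $h\kappa_j\delta$. Using $\kappa_i\le\kappa_j$ and $n_i\le2n_j$ for $i\le j$, we obtain

$$\frac43m_j\le n_j\Big(\frac5{12}+2\sum_{l\ge1}100^{-l}\Big(l+\frac5{12}\Big)\Big)+\frac1\delta\Big(\frac{T^\alpha}{h\kappa_j}+\mathbb EF_1\Big).$$

The coefficient of $n_j$ is below $1/2$. By (6), the last term divided by $n_j$ is at most

$$64K^2\,T^{-(1-\alpha)/2}+\frac{32K^3}{\ln^4T},$$

which is below $1/6$ for large $T$. Hence $m_j\le n_j/2$.

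**5. Counting the misses.** A period's coin is independent of the pair consisting of its level and $s_W$, since the coin does not affect the first half. The expected number of missed lean periods of level $j$ is therefore

$$q(n_j-m_j)\ge qn_j/2\ge(b+1)/4.$$

Summing over the $K$ levels gives $\mathbb EF_1\ge K(b+1)/4$, and some realization of the coins attains this bound. Since $8\ln100<40$, the theorem follows for large $T$. ∎

## D Proof of Proposition 5

Write $B=B_1$ and $K=\lfloor(\beta-\alpha)\log_4T\rfloor-1$, so that $4^{K+1}T^\alpha\le B$. Let $\theta_j=3/4+j/(8K)$. Stage $j\in[K]$ lasts $8KB$ rounds and has

$$r_1=\frac1{8\theta_j},\qquad r_2=r_1+4^{\,j-K-1}.$$

For large $T$, all stages fit in the horizon. Sequence $j$ consists of stages $1,\dots,j$, followed by rounds on which both arms pay 1.

On sequence $j$, the share $\theta_{j-1}$ meets the target on every round outside stage $j$. In stage $j$, its total deficit is $B/(8\theta_j)\le B$. So it satisfies (4).

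Define

$$u_i=\frac1B\,\mathbb E\sum_{t\in\text{stage }i}(\theta_i-x_1(t)),\qquad S_j=\sum_{i=1}^j4^{\,i-j}u_i,\qquad S_0=0.$$

The value $u_i$ is the same on all sequences $j\ge i$. The regret guarantee on sequence $j$ reads

$$B\sum_{i\le j}4^{\,i-K-1}(i-j+1-u_i)\le T^\alpha.$$

Dividing by $B\,4^{\,j-K-1}$ gives

$$S_j\ge1-\sum_{l\ge2}(l-1)4^{-l}-4^{-j}\ge1-\frac19-\frac14>\frac12.$$

Since $u_j=S_j-S_{j-1}/4$, the expected deficit over the $K$ stages of sequence $K$ is

$$\frac B8\sum_{j=1}^K\frac{u_j}{\theta_j}\ \ge\ \frac B8\sum_{j=1}^K\frac{3S_j}{4\theta_j}\ \ge\ \frac{3KB}{64}.$$

The expected queue length at the end of stage $K$ is at least this deficit. ∎

## E Pulling several arms per round

Suppose that each round selects a set from a given family of $m$-element subsets of $[N]$, and reveals the rewards of the selected arms. An example is a perfect matching of wireless links. Assume that every arm belongs to some set. Let $\mathcal X$ be the convex hull of the indicator vectors of the sets. Run the policy of Section 4 with $\mathcal X$ in place of $\Delta_N$, and sample a set with marginals $x(t)$.

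The proofs change in three places.

1. The condition $\sum_i\ell_i<1$ becomes the existence of a point of $\mathcal X$ strictly above $\ell$. While the alarms are justified, such a point is obtained by mixing $x^*$ with a small amount of a strictly positive point of $\mathcal X$.
2. The bound $\sum_i\sqrt{x_i}\le\sqrt N$ becomes $\sum_i\sqrt{x_i}\le\sqrt{mN}$.
3. The bounds on $-\langle g(t),x^*\rangle$ and on the regret of a single round gain a factor of $m$.

Propositions 1 and 2 are otherwise unchanged. The identity $\langle r,x^*-p\rangle=\langle c,p-x^*\rangle$ still holds, because all points of $\mathcal X$ have the same coordinate sum. We obtain regret at most $2\sqrt{2mNT}+2m+2$. With probability at least $1-2/T$, we still have $F_i=O((b_i+1)\log(NT))$ for every arm, whatever the family of sets.
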